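# How Accurate Can the Versatile Influence Function Be? Sharp Rates over All Hessians for Linear Margin Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Versatile Influence Function* (VIF) of Deng, Tang and Ma predicts the effect of deleting an object from a non-decomposable loss by applying an inverse Hessian to a difference of gradients. We determine how accurate this formula can be made by changing the matrix. We study ridge-regularized linear models of fixed dimension, trained on all $k$-tuples of $n$ i.i.d. objects, $k\ge2$, with a logistic loss of temperature $\tau\le n^{-1/2}$. The case $\tau=0$ is the hinge loss. Under smoothness and non-degeneracy conditions on the data, the best relative error against leave-one-out retraining has exact order
$$n^{-1}+n^{-(k-1)/2}(1+n\tau)^{-3/2}.$$
The lower bound holds even for an oracle that chooses the matrix after seeing every retrained model, and we find the limiting law of the oracle's error. A finite-difference Hessian attains the rate. In particular, pairwise losses allow error $O_p(1/n)$ if and only if $\tau\gtrsim n^{-2/3}$, whereas triplet losses allow it even at $\tau=0$. We also construct a ranking problem with hinge loss in which VIF with the auto-differentiation Hessian has correlation arbitrarily close to $-1$ with retraining.

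## 1 Introduction

*Influence functions* are a standard tool for data attribution. They estimate the effect of leave-one-out (LOO) retraining from a single fitted model (Koh and Liang, 2017). Deng, Tang and Ma (2024) extended them to *non-decomposable losses*, such as ranking and contrastive losses, whose terms involve several training objects. Their Versatile Influence Function (VIF) computes the change in the gradient when an object is removed, and multiplies it by the inverse Hessian.

Little is known about the accuracy of this formula. Deng et al. show that VIF equals the classical influence function for M-estimators, and lies within $O_p(1/n)$ of it for Cox regression. For ranking and contrastive losses, their evidence is empirical agreement with retraining. They suggest that VIF be developed further through better treatments of the Hessian.

We ask how much any such treatment can achieve. We allow an oracle to replace the inverse Hessian by an arbitrary matrix, and to add an offset, after seeing all $n$ retrained models. The models are linear, ridge-regularized and of fixed dimension. They are trained on all $k$-tuples of an i.i.d. sample with a hinge or logistic loss. Under conditions (A1)–(A4) below, the oracle's relative error has the following order.

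| Loss | Temperature | Best possible error |
|---|---|---|
| pairs | $0\le\tau\le n^{-1}$ | $n^{-1/2}$ |
| pairs | $n^{-1}\le\tau\le n^{-2/3}$ | $n^{-2}\tau^{-3/2}$ |
| pairs | $n^{-2/3}\le\tau\le n^{-1/2}$ | $n^{-1}$ |
| $k$-tuples, $k\ge3$ | $0\le\tau\le n^{-1/2}$ | $n^{-1}$ |

The upper and lower bounds match without logarithmic factors. For $\tau\ge1/n$, the original VIF already attains the rate. For smaller $\tau$, the rate is attained by taking a finite difference in the parameter as well as in the data. Some such change is necessary: at $\tau=0$, the original VIF can be almost perfectly anticorrelated with retraining.

The rates have a simple explanation for the hinge loss. Deleting one object moves the parameter by about $1/n$, across about $n^{k-1}$ kinks. A matrix can describe the average effect of these kinks. It cannot describe their fluctuation, which has relative size $n^{-(k-1)/2}$. The main difficulty is that the fluctuation must be studied at the *fitted* parameter, which depends on the same kinks. We show that a vanishing fraction of the sample randomizes the location of the fit while leaving the nearby kinks almost unchanged.

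## 2 Related Work

**Data Attribution.** For smooth decomposable losses, Giordano et al. (2019) bound the error of influence functions against retraining. Rubinstein and Hopkins (2026) give upper and lower bounds that match up to logarithms, for influence functions and Newton steps in logistic regression. Cui (2026) studies LOO effects in proportional dimension. Koh and Liang (2017) observed that derivatives of the hinge loss give poor influence estimates, and proposed the logistic smoothing used here. Wang et al. (2018) derive approximate LOO formulas for non-smooth decomposable problems. Our lower bound concerns non-decomposable losses and covers every common matrix at once, including damped and Kronecker-factored Hessians (Grosse et al., 2023).

**Influence Function in Statistics.** The delete-one jackknife fails for sample quantiles (see Shao and Wu, 1989), but consistently estimates the variance of the Hodges–Lehmann estimator (Schucany and Sheather, 1989). Arcones (1996) showed that U-quantiles can have smaller Bahadur–Kiefer remainders than quantiles. The smoothing effect of averaging over tuples is therefore known. So are numerical derivatives of non-smooth objectives (Hong, Mahajan and Nekipelov, 2015). To our knowledge, the oracle lower bound for individual LOO effects, its limiting law and the temperature threshold are new. Our proofs use the decomposition of Hoeffding (1948), the cumulant method of Leonov and Shiryaev (1959), and a two-stage exposure of the data modelled on "sprinkling" in random graph theory.

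## 3 The Limits of the Versatile Influence Function

### 3.1 Preliminaries: VIF and Its Variants

Let $b\in\{0,1\}^n$ record which objects are present, and let $\mathcal L(\theta,b)$ be a loss with $\theta\in\mathbb R^d$. Write $\hat\theta$ for the minimizer at $b=\mathbf 1$, and $\hat\theta_{-i}$ for the minimizer at $b=\mathbf 1_{-i}$, where object $i$ is absent. Define
$$u_i=n(\hat\theta_{-i}-\hat\theta),\qquad g_i=n\big(\nabla\mathcal L(\hat\theta,\mathbf 1)-\nabla\mathcal L(\hat\theta,\mathbf 1_{-i})\big).$$
The VIF of the total loss $n\mathcal L$ is $-[\nabla^2\mathcal L(\hat\theta,\mathbf 1)]^{-1}g_i$. Thus VIF predicts $u_i$ by $[\nabla^2\mathcal L(\hat\theta,\mathbf 1)]^{-1}g_i$.

**Definition 3.1 (Oracle Error).** For $A\in\mathbb R^{d\times d}$ and $c\in\mathbb R^d$, let
$$\operatorname{Err}(A,c)=\Big(\frac1n\sum_{i=1}^n|u_i-Ag_i-c|^2\Big)^{1/2},\qquad \mathcal E_n=\min_{A,c}\operatorname{Err}(A,c).$$

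In our setting, $n^{-1}\sum_i|u_i|^2$ tends to a positive constant (Lemma A.5). These errors are therefore relative errors, up to a constant.

### 3.2 Linear Margin Losses

Fix $k\ge2$, $d\ge1$ and $\lambda>0$, and let $Z_1,\dots,Z_n$ be i.i.d. Let $x\in\mathbb R^d$ and $y\in\mathbb R$ be bounded symmetric functions of $k$ objects, scaled so that $|x|\le1$. Put $m_\theta=y-\theta^\top x$.

**Definition 3.2 (Linear Margin Loss).** With $B=\{i:b_i=1\}$, let
$$\mathcal L(\theta,b)=\binom{|B|}{k}^{-1}\sum_{I\subset B,\ |I|=k}\ell_\tau\big(m_\theta(Z_I)\big)+\frac\lambda2|\theta|^2,$$
where $\ell_\tau(m)=\tau\log(1+e^{m/\tau})$ and $\ell_0(m)=\max(m,0)$.

Write $\varphi_\tau=\ell_\tau'$. At $\tau=0$ we use the auto-differentiation conventions $\varphi_0(m)=1\{m>0\}$ and $\ell_0''=0$.

**Example 1: Pairwise Learning-to-Rank.** Each item has features $X$ and is relevant or irrelevant. A pair with one item of each kind has $x=X_+-X_-$. Other pairs have $x=0$, and always $y=1$. This is RankSVM (Joachims, 2002) at $\tau=0$, and a pairwise logistic loss with a margin for $\tau>0$.

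**Example 2: Contrastive Loss.** Each object has features and a class, and is an anchor or a candidate. A triple consisting of an anchor, a candidate of the same class and a candidate of another class has $x=\operatorname{vec}(X_a(X_+-X_-)^\top)$. Other triples have $x=0$, and always $y=1$. At $\tau=0$ this is the bilinear triplet loss of Chechik et al. (2010).

**Assumptions.** Let $\theta^*$ minimize $\mathbb E\ell_0(m_\theta)+\lambda|\theta|^2/2$. Let $\mathbb E_j$ integrate the $j$-th object of a tuple with the others fixed. Define
$$\psi^0_\theta=\lambda\theta-x1\{m_\theta>0\},\qquad \gamma_\theta(z)=k\big(\mathbb E[\psi^0_\theta\mid Z_1=z]-\mathbb E\psi^0_\theta\big),\qquad\gamma=\gamma_{\theta^*}.$$

* **(A1)** For some ball $\mathcal N$ centred at $\theta^*$ and some $s_0>0$, the map $(\theta,s)\mapsto\mathbb E_1[(1,x)1\{m_\theta>s\}]$ is $C^3$ on $\mathcal N\times[-s_0,s_0]$. Its derivatives are bounded uniformly in the other $k-1$ objects.
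* **(A2)** There is a finite measure $\nu$ such that $w^{-1}\mathbb Ef(x,m_\theta/w)\to\iint f(x,s)\,ds\,\nu(dx)$ as $w\downarrow0$ and $\theta\to\theta^*$, for every continuous compactly supported $f$.
* **(A3)** The matrices $K=\int xx^\top\nu(dx)$ and $\Sigma=\operatorname{Cov}\gamma(Z)$ are nonsingular, and $\gamma(Z)$ has infinite support.

The measure $\nu$ describes the tuples that lie on the margin.

**Proposition 3.1 (Smoothness of the Examples).** *Examples 1 and 2 satisfy (A1) and (A2) if there are finitely many labels and, given its labels, each object's features have a smooth compactly supported density.*

Let $H$ and $T$ be the first and second derivatives of $\theta\mapsto\mathbb E\psi_\theta^0$ at $\theta^*$. Applying (A2) to a difference quotient gives $H=\lambda I+K$. Put
$$V(z)=H^{-1}\gamma(z),\qquad q(z)=\nabla_\theta\gamma_{\theta^*}(z)\,V(z)-\tfrac12T[V(z),V(z)].$$
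Here $-V$ is the classical population influence function, and $q$ is the usual smooth second-order term. One more condition is needed only when this term dominates.

* **(A4)** $q(Z)$ is not almost surely an affine function of $V(Z)$.

### 3.3 A Lower Bound for Every Hessian

The temperature $\tau=\tau_n$ is a deterministic sequence. Set
$$a_n=n^{-(k-1)/2}(1+n\tau)^{-3/2},\qquad r_n=n^{-1}+a_n.$$
We write $X_n=\Omega_p(r_n)$ if $\lim_{c\downarrow0}\limsup_n\Pr(X_n<cr_n)=0$.

**Theorem 3.1 (Oracle Lower Bound).** *Assume (A1)–(A3) and $0\le\tau\le n^{-1/2}$. If $\liminf_n na_n>0$, or if (A4) holds, then*
$$\mathcal E_n=\Omega_p(r_n).$$

The first alternative covers pairs with $\tau=O(n^{-2/3})$ and triplets with $\tau=O(1/n)$. In those cases the bound holds for every distribution satisfying (A1)–(A3).

**Remark 1 (Scope).** For $\tau>0$ the loss is analytic and strongly convex, as the derivation of VIF requires. Also, since $|g_i|\le2k$, the bound extends to object-specific matrices $A_i$ that are uniformly within $o_p(r_n)$ of a common matrix.

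### 3.4 A Finite-Difference Hessian Attains the Bound

**Definition 3.3 (Secant VIF).** Let $\hat H_{\rm sec}$ have columns
$$n\big(\nabla\mathcal L(\hat\theta+e_j/n,\mathbf 1)-\nabla\mathcal L(\hat\theta,\mathbf 1)\big),\qquad j=1,\dots,d.$$
The *secant VIF* predicts $u_i$ by $\hat H_{\rm sec}^{-1}g_i$.

The matrix costs $d$ additional gradient evaluations, shared by all objects.

**Theorem 3.2 (Matching Upper Bound).** *Assume (A1)–(A3) and $0\le\tau\le n^{-1/2}$. Then $\hat H_{\rm sec}$ is invertible with probability tending to one, and*
$$\operatorname{Err}(\hat H_{\rm sec}^{-1},0)=O_p(r_n).$$
*If also $\tau\ge1/n$, the same bound holds for the original VIF.*

**Corollary 3.1 (Temperature Threshold).** *Assume (A1)–(A3) and $0\le\tau\le n^{-1/2}$. For $k=2$, we have $\mathcal E_n=O_p(1/n)$ if and only if $\liminf_n n^{2/3}\tau_n>0$. For $k\ge3$, we always have $\mathcal E_n=O_p(1/n)$.*

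### 3.5 The Limiting Error

Both bounds come from a limit theorem.

**Theorem 3.3 (Limiting Law; Informal).** *Assume (A1)–(A3) and $0\le\tau\le n^{-1/2}$. Suppose that $n\tau\to t\in[0,\infty]$ and $a_n/r_n\to\alpha$. Then $\mathcal E_n/r_n$ converges in distribution to the $L^2$ distance of*
$$z\mapsto H^{-1}\big((1-\alpha)q(z)-\alpha W(V(z))\big)$$
*from the affine functions of $V(z)$. Here $W$ is an explicit Gaussian field depending on $t$.*

For the hinge loss, $W$ is, up to a linear function, the field with covariance
$$\frac{k!}{2}\int xx^\top\big(|x^\top v|+|x^\top v'|-|x^\top(v-v')|\big)\,\nu(dx).$$
When $d=1$ this is a two-sided Brownian motion. For pairs, the oracle is then fitting a straight line to a Brownian path. Appendix A.6 gives the formal statement and proof.

## 4 Case Studies

Both case studies are explicit constructions, proved in Appendix A.8.

**Case study 1: Location Estimation.** Every regime in the table occurs in a regularized Hodges–Lehmann-type problem.

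**Proposition 4.1.** *Let $f_0$ be a smooth, even, compactly supported density, and let $Z$ have density $f_0*f_0$. Take $d=1$, $x=1$, $y=1+Z_1+\dots+Z_k$ and $\lambda=1/2$. Then (A1)–(A4) hold for every $k\ge2$.*

**Case study 2: Learning-to-Rank.** At $\tau=0$, auto-differentiation returns the Hessian $\lambda I$ and misses $K$. Deng et al. evaluate VIF by its Pearson correlation with retraining, which would forgive an error of scale. The missing curvature can reverse the sign of that correlation.

**Theorem 4.1 (Anticorrelation).** *For every $\eta\in(0,1)$, there is an instance of Example 1 with $d=2$ and $\tau=0$ that satisfies (A1)–(A3) and has the following property. Draw one relevant and one irrelevant test item, with feature difference $a$. With probability at least $1-\eta$ over this pair:*

1. *the Pearson correlation over $i$ between $a^\top u_i$ and its prediction by the original VIF converges in probability to a number below $-1+\eta$;*
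2. *the corresponding correlation for the secant VIF converges in probability to $1$.*

This contradicts no theorem of Deng et al., whose derivation assumes two derivatives. It shows that this assumption cannot be dropped merely because auto-differentiation returns a value.

## 5 Conclusion

For the linear margin losses studied here, we found the best accuracy that VIF can reach through any change of its Hessian. The answer depends on the temperature and on the number of objects in a loss term. Pairs lose the $1/n$ rate below temperature $n^{-2/3}$, while triplets keep it down to the hinge loss. A secant Hessian is rate-optimal throughout the range considered.

**Limitation and Future Work.** We assume a fixed dimension, a convex linear model, the use of all tuples, and $\tau\le n^{-1/2}$. The lower bound concerns affine functions of the gradient difference, and does not exclude more accurate nonlinear procedures. For the original VIF with $0<\tau<1/n$, we prove the lower bound but do not determine the exact error.

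## A Omitted Derivations

### A.1 Setup and Notation

In Appendices A.1–A.7 we assume (A1)–(A3) and $0\le\tau\le n^{-1/2}$. Put
$$w=\tau+1/n,\qquad\beta=nw,\qquad M=1+4k/\lambda,\qquad V_i=V(Z_i).$$
Note that $\mathbb EV_i=0$ and $|V_i|\le M$. The variable $v$ ranges over $|v|\le M$, and $\theta$ ranges over the ball concentric with $\mathcal N$ of half its radius. Constants $C$ do not depend on $n$ or $\tau$, but may depend on the order of a moment.

We use the stochastic domination notation of random matrix theory. Write $X\prec a$, or $X=O_\prec(a)$, if for all $\epsilon,D>0$ we have $\Pr(|X|>n^\epsilon a)\le n^{-D}$ for large $n$. When $X$ depends on $\theta$, $v$ or $i$, the bound must hold for all their values simultaneously. By Markov's inequality, bounds $\|X\|_p\le C_pa$ for all even $p$ give $X\prec a$, simultaneously for polynomially many variables. Index sets are deterministic, and our probability bounds are uniform in them.

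We use three classical inequalities.

* *Hoeffding.* A U-statistic of fixed order on at least $n/3$ points, with a bounded kernel, is within $O_\prec(n^{-1/2})$ of its mean.
* *Burkholder.* Martingale differences satisfy $\|\sum_jD_j\|_p\le C_p(\sum_j\|D_j\|_p^2)^{1/2}$ for $p\ge2$.
* *Berry–Esseen.* Consider a sum of independent centred variables, each bounded by $b$, with total variance $\varsigma^2$. It gives any interval of length $h$ probability at most $C(h+b)/\varsigma$.

We treat the two Hessians together. For a function $f$ on $\mathbb R^d$, let
$$\mathsf R_vf=f(v)-f(0)-\sum_jv_jD_jf.$$
In the *secant case*, $D_jf=f(e_j)-f(0)$ and $\hat H=\hat H_{\rm sec}$. In the *tangent case*, which we allow only when $\tau\ge1/n$, $D_jf=\partial_jf(0)$ and $\hat H=\nabla^2\mathcal L(\hat\theta,\mathbf 1)$.

Call a kernel *degenerate* if every $\mathbb E_j$ annihilates it. Split the gradient kernel as follows:
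$$\psi_\theta=\lambda\theta-x\varphi_\tau(m_\theta),\qquad\rho_\theta=\prod_{j=1}^k(1-\mathbb E_j)\psi_\theta,\qquad\sigma_\theta=\psi_\theta-\rho_\theta.$$
Then $\rho_\theta$ is degenerate. Let $G_B$, $R_B$ and $S_B$ be the averages of $\psi$, $\rho$ and $\sigma$ over the $k$-subsets of $B$. A superscript $i$ restricts the average to subsets containing $i$. We omit $B$ when $B=[n]$.

**Lemma A.1 (Smooth Part).**

1. *For $\delta>0$, we have $\mathbb E_je^{-|m_\theta|/w}\le Cw$ and $\mathbb E_j[\varphi_\tau(m_\theta+\delta)-\varphi_\tau(m_\theta-\delta)]\le C\delta$.*
2. *The $\theta$-derivatives of $\mathbb E_j\psi_\theta$ and $\sigma_\theta$ up to order three are bounded by $C$. Those of $\mathbb E_j(\psi_\theta-\psi_\theta^0)$ of orders zero to two are $O(\tau)$.*

*Both statements hold throughout $\mathcal N$.*

*Proof.* By (A1), the conditional density of $m_\theta$ is bounded on $[-s_0,s_0]$. Outside $[-s_0/2,s_0/2]$, the function $\varphi_\tau'$ and its first two derivatives are $O(\tau)$. These facts give part 1, where we may assume $\delta\le s_0/2$.

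At $\tau=0$, the claims about $\mathbb E_j\psi_\theta$ follow directly from (A1). For $\tau>0$, take a smooth cutoff $0\le\zeta\le1$ that equals one on $[-s_0/2,s_0/2]$ and vanishes outside $[-s_0,s_0]$. Then
$$\varphi_\tau(m)=\int1\{m>s\}\zeta(s)\varphi_\tau'(s)\,ds+\int_{-\infty}^m(1-\zeta)\varphi_\tau'.$$
The second term and its first three derivatives are $O(\tau)$. The measure $\zeta\varphi_\tau'\,ds$ has mass $1-O(\tau)$ and first absolute moment $O(\tau)$. Multiply by $x$, apply $\mathbb E_j$, and differentiate using (A1).

Finally, $\sigma_\theta$ is a signed sum of conditional expectations of $\psi_\theta$, each of which integrates at least one argument. ∎

### A.2 Moments and Cumulants

Call a symmetric kernel $f$ of $j\ge1$ arguments *$h$-thin*, where $0<h\le1$, if $|f|\le C$ and $\mathbb E_1|f|\le Ch$ everywhere. Write $\mathsf S_B(f)=\sum_{I\subset B,|I|=j}f(Z_I)$.

**Lemma A.2 (Thin Kernels).**

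1. *If $f$ is $h$-thin and $p$ is even, then $\|\mathsf S_B(|f|)\|_p\le C(1+n^jh)$. If $f$ is also degenerate, then $\|\mathsf S_B(f)\|_p\le C(1+n^jh)^{1/2}$.*
2. *If $f_1,\dots,f_r$ are real, degenerate, $w$-thin kernels of $k$ arguments and $r\ge2$, then*
$$\big|\operatorname{cum}\big(\mathsf S_B(f_1),\dots,\mathsf S_B(f_r)\big)\big|\le C(n^kw)^{r/2}\,w^{(r-2)/(2k-2)}.$$

*Proof.* Consider a product of $h$-thin kernels on an ordered list of index sets. Suppose that $l$ of the sets contain an index that appears in no earlier set. Bound the other factors by constants, and integrate one new index from each of the $l$ sets in reverse order. The expected absolute value of the product is at most $Ch^l$.

For part 1, expand the $p$-th power coordinatewise. There are at most $Cn^N$ lists whose union has $N$ indices, and each has $l\ge N/j$. They contribute at most $C(n^jh)^{N/j}$. In general $N\le pj$. If $f$ is degenerate, only lists that cover each index at least twice contribute, so $N\le pj/2$.

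For part 2, expand by multilinearity. A term vanishes unless its sets form a connected hypergraph covering each of its $N$ indices at least twice. A connected hypergraph on $N'$ indices can be ordered so that each set after the first meets an earlier one. This gives $l\ge(N'-1)/(k-1)$.

Write the cumulant as a combination of products of moments, and factor each moment over connected components. Since the whole hypergraph is connected, the component sizes in each product satisfy $\sum(N'-1)\ge N-1$. Terms with $N$ indices therefore contribute at most $Cn^Nw^{(N-1)/(k-1)}$. This is nondecreasing in $N$ because $w\ge1/n$. Substituting $N=rk/2$ gives the claim. ∎

### A.3 Local Kernels

Define the degenerate kernels
$$\kappa^1_{\theta,v}=\beta(\rho_{\theta+v/n}-\rho_\theta),\qquad\kappa^2_{\theta,v}=\beta^2\,\mathsf R_v[\rho_{\theta+\cdot/n}],$$
and the envelope $\Lambda_\theta=|x|e^{-|m_\theta|/w}+w$. Let $\kappa$ denote either $\kappa^1$ or $\kappa^2$.

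**Lemma A.3 (Size and Continuity).** *We have $|\kappa_{\theta,v}|\le C\Lambda_\theta$, so $\kappa_{\theta,v}$ is $w$-thin. Moreover,*
$$\mathbb E_1|\kappa_{\theta,v}-\kappa_{\theta',v'}|\le C(|\theta-\theta'|+w|v-v'|).$$

*Proof.* Write $\rho_\theta=-x\varphi_\tau(m_\theta)+(\lambda\theta-\sigma_\theta)$. By Lemma A.1 and Taylor's theorem, the second part contributes $O(w^j)$ to $\kappa^j$ and to its first derivatives in $(\theta,v)$. It remains to treat the first part.

Suppose that $\tau<1/n$, so that $\beta\le2$ and we are in the secant case. For $|a|\le M/n$,
$$|\varphi_\tau(m-a)-\varphi_\tau(m)|\le Ce^{-|m|/w}.$$
This gives the envelope. Apply Lemma A.1(1) to each difference in the definition of $\kappa$ to get the continuity bound.

Suppose that $\tau\ge1/n$, so that $w/2\le\tau\le w$. For $l=1,2,3$ and $|a|\le M/n$,
$$|\varphi_\tau^{(l)}(m-a)|\le Cw^{-l}e^{-|m|/w}.$$
By Taylor's theorem, the contribution to $\kappa$ and its $v$-derivative are at most $C|x|e^{-|m_\theta|/w}$. Its $\theta$-derivative is at most $Cw^{-1}e^{-|m_\theta|/w}$. Integrate along a segment and use Lemma A.1(1). ∎

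**Lemma A.4 (Uniform Bounds).** *For $A,B\subset[n]$,*
$$\mathsf S_B(\kappa_{\theta,v})\prec(n^kw)^{1/2},\tag{1}$$
$$\mathsf S_{[n]}(\kappa_{\theta,v})-\mathsf S_{[n]\setminus A}(\kappa_{\theta,v})\prec(|A|n^{k-1}w)^{1/2},\tag{2}$$
$$\mathsf S_B(\kappa_{\theta,v}-\kappa_{\theta',v'})\prec\big(1+n^k(|\theta-\theta'|+w|v-v'|)\big)^{1/2}.\tag{3}$$
*If $|B|\ge n/2$ and $i\in B$, then*
$$G_B(\theta)-\mathbb E\psi^0_\theta\prec n^{-1/2},\qquad G_B^i(\theta)-\mathbb E[\psi_\theta^0\mid Z_1=z]\big|_{z=Z_i}\prec n^{-1/2}.\tag{4}$$
*The number of $k$-subsets $I$ with $m_\theta(Z_I)=0$ is $O_\prec(1)$.*

*Proof.* First fix the parameters. Bounds (1) and (3) follow from Lemmas A.2 and A.3.

For (2), relabel so that $A=\{1,\dots,|A|\}$, and group the subsets that meet $A$ by their smallest index. The group sums are martingale differences in reverse order. Conditional on the object with that index, Lemma A.2 with $j=k-1$ bounds each sum in $L^p$ by $C(n^{k-1}w)^{1/2}$. Now apply Burkholder's inequality.

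Bound (4) follows from Lemma A.1(2) and Hoeffding's inequality, applied conditionally on $Z_i$ for the second statement.

All these bounds therefore hold on a grid of mesh $\delta=n^{-k-3}$. At each grid point $\theta_0$, Lemmas A.1 and A.2 give
$$\mathsf S_{[n]}\big(\varphi_\tau(m_{\theta_0}+4\delta)-\varphi_\tau(m_{\theta_0}-4\delta)\big)\prec1.$$
Taking $\tau=0$ proves the last assertion of the lemma. By monotonicity of $\varphi_\tau$, the same display gives $\mathsf S_{[n]}(|\psi_\theta-\psi_{\theta'}|)\prec1$ whenever $|\theta-\theta'|\le2\delta$. This extends (4) beyond the grid.

If $\tau<1/n$, it also shows that moving $(\theta,v)$ to the nearest grid point changes the sums in (1)–(3) by $O_\prec(1)$. If $\tau\ge1/n$, this holds deterministically, because $\kappa$ is $Cn$-Lipschitz. So (1)–(3) extend as well. ∎

### A.4 Expansion of the LOO Effect

Let $\hat\theta_B$ be the minimizer on $B$, and define
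$$W_B(\theta;v)=k!\,(n^kw)^{-1/2}\,\mathsf S_B(\kappa^2_{\theta,v}),\qquad\hat W(v)=W_{[n]}(\hat\theta;v).$$
By (1), $W_B\prec1$. The definitions give
$$n\,\mathsf R_v[R(\hat\theta+\cdot/n)]=(1+O(1/n))\,a_n\hat W(v),\tag{5}$$
$$n\big(G(\hat\theta+v/n)-G(\hat\theta)\big)=\hat Hv+n\,\mathsf R_v[G(\hat\theta+\cdot/n)].\tag{6}$$

**Lemma A.5 (First Order).** *Let $N=|B|\ge n/2+1$ and $i\in B$. Then $N|\hat\theta_{B\setminus i}-\hat\theta_B|\le2k/\lambda$. Each of the quantities*
$$\hat\theta_B-\theta^*,\qquad N(\hat\theta_{B\setminus i}-\hat\theta_B)-V_i,\qquad g_i-\gamma(Z_i),\qquad\hat H-H$$
*is $O_\prec(n^{-1/2})$.*

*Proof.* Counting subsets gives
$$G_B-G_{B\setminus i}=\frac kN(G_B^i-G_{B\setminus i})=\frac{k}{N-k}(G_B^i-G_B).\tag{7}$$
The same identity holds for the losses. Thus the two losses differ by a $(2k/N)$-Lipschitz function, and strong convexity gives the deterministic bound. Strong convexity and (4) also give
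$$|\hat\theta_B-\theta^*|\le|G_B(\theta^*)|/\lambda\prec n^{-1/2}.$$

If $\tau>0$, then $G_B(\hat\theta_B)=0$. If $\tau=0$, it differs from the zero subgradient only through tuples with zero margin. By Lemma A.4,
$$G_B(\hat\theta_B)\prec n^{-k}1\{\tau=0\}.\tag{8}$$
These two bounds also apply to $B\setminus i$.

Let $\theta=\theta^*+O_\prec(n^{-1/2})$. By (4) and (7),
$$N(G_B-G_{B\setminus i})(\theta)=\gamma(Z_i)+O_\prec(n^{-1/2}).\tag{9}$$
This proves the claim about $g_i$. By (1),
$$R_B(\theta+v/n)-R_B(\theta)\prec n^{-(k+1)/2}\beta^{-1/2}\le n^{-3/2}.\tag{10}$$
Hoeffding's inequality at $\theta^*$ and Lemma A.1 give $\nabla S_B(\theta)=H+O_\prec(n^{-1/2})$. Hence
$$n\big(G_B(\theta+v/n)-G_B(\theta)\big)=Hv+O_\prec(n^{-1/2}).\tag{11}$$

Apply (11) between $\hat\theta_B$ and $\hat\theta_{B\setminus i}$. Together with (8) and (9), it gives
$$H\,N(\hat\theta_{B\setminus i}-\hat\theta_B)=\gamma(Z_i)+O_\prec(n^{-1/2}).$$
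Finally, the last term of (6) is $O_\prec(r_n)$ by (5) and the smoothness of $S$. Since $r_n\le2n^{-1/2}$, comparing (6) with (11) proves the claim about $\hat H$. ∎

Put $\tilde q(z)=\nabla_\theta\gamma_{\theta^*}(z)V(z)-\frac12\mathsf R_{V(z)}[v\mapsto T[v,v]]$. This bounded function differs from $q$ by a linear function of $V$.

**Lemma A.6 (Second Order).**
$$u_i-\hat H^{-1}g_i=H^{-1}\big(n^{-1}\tilde q(Z_i)-a_n\hat W(V_i)\big)+O_\prec(n^{-1/6}r_n).$$

*Proof.* Let $\Gamma_i=n(G-G_{[n]\setminus i})$, so that $g_i=\Gamma_i(\hat\theta)$. Taking $v=u_i$ in (6) gives the identity
$$\hat Hu_i-g_i=\big[\Gamma_i(\hat\theta_{-i})-\Gamma_i(\hat\theta)\big]-n\,\mathsf R_{u_i}[G(\hat\theta+\cdot/n)]+n\big[G_{[n]\setminus i}(\hat\theta_{-i})-G(\hat\theta)\big].$$
By (8), the last term is $O_\prec(n^{-1/2}r_n)$.

For the first term, (7) gives $\Gamma_i=\frac{kn}{n-k}(S^i-S+R^i-R)$. Degeneracy implies that $\sigma$ and $\psi$ have the same conditional mean given one object. Taylor's theorem, Hoeffding's inequality and Lemmas A.1 and A.5 therefore show that $S^i-S$ contributes
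$$n^{-1}\nabla_\theta\gamma_{\theta^*}(Z_i)V_i+O_\prec(n^{-3/2}).$$
By (2) with $A=\{i\}$ and by (10), $R^i-R$ contributes $O_\prec(n^{-k/2}\beta^{-1/2})$. For $k\ge3$, this scale is at most $n^{-1/2}r_n$. For $k=2$, it equals
$$n^{-1/6}(n^{-1})^{2/3}a_n^{1/3}\le n^{-1/6}r_n.$$

For the middle term, $\nabla^2S=T+O_\prec(n^{-1/2})$ within distance $M/n$ of $\hat\theta$. So $S$ supplies the remaining part of $\tilde q(Z_i)/n$, with error $O_\prec(n^{-3/2})$. The contribution of $R$ is given by (5). Lastly, (3) and Lemma A.5 give $\hat W(u_i)-\hat W(V_i)\prec n^{-1/4}$.

Add the terms and multiply by $\hat H^{-1}=H^{-1}+O_\prec(n^{-1/2})$. ∎

### A.5 The Field at the Fitted Parameter

For $t<\infty$ and $t=\infty$, respectively, define
$$\chi^t_v(x,s)=-(1+t)^2\,\mathsf R_v\big[\varphi_t((1+t)s-x^\top\cdot)\big],\qquad\chi_v^\infty(x,s)=-\tfrac12\varphi_1''(s)\,\mathsf R_v\big[(x^\top\cdot)^2\big].$$
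In the tangent case we need only $t\ge1$. As in Lemma A.3, $|\chi_v^t|\le Ce^{-|s|}$. The function $\chi$ is jointly continuous in $(t,v,x,s)$, including at $t=\infty$ by Taylor's theorem. The only exceptions have $t=0$ and $s\in\{0,x^\top v,x_1,\dots,x_d\}$.

Let $W$ be the centred Gaussian field with
$$\mathbb E\,W(v)W(v')^\top=k!\iint xx^\top\chi_v^t\chi_{v'}^t\,ds\,\nu(dx).\tag{12}$$
It is mean-square continuous by dominated convergence, and we take a measurable version. For each $\delta>0$, fix a finite-valued measurable map $\pi_\delta$ of the ball $\{|v|\le M\}$ into itself with $|\pi_\delta(v)-v|\le\delta$.

**Proposition A.1 (Gaussian Limit at $\hat\theta$).** *Suppose that $w\le n^{-3/5}$ and $n\tau\to t$. Then the finite-dimensional distributions of $\hat W$ converge to those of $W$. For every $\epsilon>0$,*
$$\lim_{\delta\downarrow0}\limsup_n\Pr\Big(\frac1n\sum_i|\hat W(V_i)-\hat W(\pi_\delta V_i)|^2>\epsilon\Big)=0.\tag{13}$$

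*Proof.* Let $n_0=\lceil\beta^2n^{1/20}\rceil\le2n^{17/20}$, and put
$$B=\{n_0+1,\dots,n\},\qquad\xi=\sum_{j=1}^{n_0}\frac{V_j}{n-j+1}.$$
The vector $\xi$ is independent of $Z_B$, and $|\xi|\le Cn^{-3/20}$.

*Step 1: The first $n_0$ objects act as an independent shift.* Delete these objects one at a time. Lemma A.5 gives
$$\hat\theta=\hat\theta_B-\xi+O_\prec(n_0n^{-3/2}).$$
Put $\tilde W(v)=W_B(\hat\theta_B-\xi;v)$. By (2), (3) and $\beta\le n^{2/5}$,
$$\hat W(v)-\tilde W(v)\prec\Big(\frac{n_0}{n}\Big)^{1/2}+(n^kw)^{-1/2}+\Big(\frac{n_0n^{-3/2}}{w}\Big)^{1/2}\le Cn^{-1/40}.\tag{14}$$

*Step 2: The field is Gaussian at deterministic locations.* The coordinates of $W_B$, at arbitrary deterministic arguments, are centred and have bounded covariances. By Lemma A.2(2), their joint cumulants of order $r\ge3$ are at most
$$Cw^{(r-2)/(2k-2)}\le Cn^{-r/(10k)}.\tag{15}$$
Degeneracy gives
$$\mathbb E\,W_B(\theta;v)W_B(\theta';v')^\top=(k!+o(1))\,w^{-1}\,\mathbb E\big[\kappa^2_{\theta,v}(\kappa^2_{\theta',v'})^\top\big].\tag{16}$$
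Moreover,
$$\kappa^2_{\theta,v}=x\chi_v^{n\tau}(x,m_\theta/w)+O(w^2).$$

Let $\theta=\theta'\to\theta^*$, and let $v$ and $v'$ converge. Then (A2) shows that (16) tends to (12). Indeed, the discontinuities of $\chi$ form a null set for $ds\,\nu(dx)$. Also, by Lemma A.1(1), the region $|m_\theta|>Lw$ contributes at most $Ce^{-L}+o(1)$.

Hence the joint moments of $W_B(\theta;\cdot)$ converge to those of $W$. Since this holds along all convergent sequences of arguments, it is uniform in the $v$'s and over $\theta$ in any ball shrinking to $\theta^*$.

*Step 3: The shift removes correlations.* By (A3), $x^\top\xi$ has variance at least $cn_0|x|^2/n^2$ for some $c>0$. Its summands are bounded by $C|x|/n$. For $x\ne0$, the Berry–Esseen inequality therefore gives every interval of length $w$ probability at most
$$\frac{C\beta}{|x|\sqrt{n_0}}\le\frac{Cn^{-1/40}}{|x|}.$$
Summing over consecutive intervals gives $\mathbb E_\xi\Lambda_{\theta-\xi}\le Cn^{-1/40}$ for every tuple.

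By (16), covariances between the locations $\theta-\xi$ and $\theta-\xi'$ are at most
$$c(\xi,\xi')=Cw^{-1}\mathbb E[\Lambda_{\theta-\xi}\Lambda_{\theta-\xi'}],$$
where the expectation is over the tuple only. Since $\mathbb E\Lambda_{\theta-\xi'}\le Cw$, we obtain
$$\sup_{\xi'}\mathbb E_\xi\,c(\xi,\xi')\le Cn^{-1/40}.\tag{17}$$

*Step 4: Averages over the shift concentrate.* Fix a degree $D$ and coordinates $j_1,\dots,j_D$. For $|\theta-\theta^*|\le n^{-1/4}$, let
$$F(\xi)=\prod_{l=1}^DW_B(\theta-\xi;v_l)_{j_l},\qquad\Phi(\theta,v_1,\dots,v_D)=\mathbb E_\xi F(\xi).$$
Let $\mathbb E_B$ integrate $Z_B$. For even $p$ and independent copies $\xi_1,\dots,\xi_p$ of $\xi$,
$$\mathbb E(\Phi-\mathbb E\Phi)^p=\mathbb E_{\xi_1,\dots,\xi_p}\,\mathbb E_B\prod_{a=1}^p\big(F(\xi_a)-\mathbb E_BF(\xi_a)\big).$$

Arrange the $pD$ factors in $p$ rows. By the moment–cumulant formula and inclusion–exclusion, the inner expectation is a sum of products of cumulants. The sum runs over partitions of the factors in which no row is a union of blocks. So every row meets a block of size at least three, or a two-element block joining it to another row. There are two cases.

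* At least $p/2$ rows meet blocks of size at least three. These blocks have total size at least $p/2$, so (15) bounds the term by $Cn^{-p/(20k)}$.
* Otherwise, the graph on the rows formed by the two-element blocks has at least $p/2$ non-isolated vertices. It therefore contains a forest with at least $p/4$ edges. Bound all other cumulants by constants, and integrate the variables $\xi_a$ leaf by leaf using (17). The term is at most $Cn^{-p/160}$.

Thus $\|\Phi-\mathbb E\Phi\|_p\le C_pn^{-c_0}$, where $c_0=\min\{1/(20k),1/160\}$ does not depend on $p$. It follows that $\Phi-\mathbb E\Phi\prec n^{-c_0}$ on a grid of mesh $n^{-2}$ in all arguments. By (1) and (3), moving to the nearest grid point changes $\Phi$ by $O_\prec(n^{-1/2})$. Together with Step 2, this gives
$$\sup_{\theta,v_1,\dots,v_D}\Big|\Phi(\theta,v_1,\dots,v_D)-\mathbb E\prod_lW(v_l)_{j_l}\Big|\to0\quad\text{in probability}.$$

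*Step 5: Substitute the fitted parameter.* We may now take $\theta=\hat\theta_B$. It depends only on $Z_B$ and lies in the required ball with probability tending to one. Therefore the conditional moments of $\tilde W$ given $Z_B$ converge in probability to those of $W$, uniformly in the $v$'s.

Apply the method of moments along subsequences on which all these moments converge almost surely. The conditional finite-dimensional distributions converge, and hence so do the unconditional ones. By (14), the same holds for $\hat W$.

For $i\in B$, the vector $V_i$ depends only on $Z_B$. Hence
$$\mathbb E\Big[\frac1n\sum_{i\in B}|\tilde W(V_i)-\tilde W(\pi_\delta V_i)|^2\,\Big|\,Z_B\Big]\le\sup_{|v-v'|\le\delta}\mathbb E|W(v)-W(v')|^2+o_p(1).$$
The indices outside $B$ contribute $O_\prec(n_0/n)$. Conditional Markov's inequality and (14) now give (13). ∎

### A.6 Formal Statement and Proof of Theorem 3.3

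Let $P$ be the law of $Z$.

**Theorem A.1 (Limiting Law).** *Assume (A1)–(A3) and $0\le\tau\le n^{-1/2}$. Suppose that $n\tau\to t\in[0,\infty]$ and $a_n/r_n\to\alpha$, possibly along a subsequence. Let $W$ be given by (12), and put*
$$e=H^{-1}\big((1-\alpha)\tilde q-\alpha\,W\circ V\big).$$
*Then, in distribution along that subsequence,*
$$\frac{\operatorname{Err}(\hat H^{-1},0)}{r_n}\to\|e\|_{L^2(P)},\qquad\frac{\mathcal E_n}{r_n}\to\min_{A,c}\|e-AV-c\|_{L^2(P)}.$$

*Proof.* Let $e_{n,i}=(u_i-\hat H^{-1}g_i)/r_n$. The first quantity is the root-mean-square norm of $(e_{n,i})_i$. The second is the distance of this array from the arrays $(Ag_i+c)_i$. Both are $1$-Lipschitz in that norm. We treat separately the values of $n$ with $w>n^{-3/5}$ and those with $w\le n^{-3/5}$.

If $w>n^{-3/5}$, then $a_n\le n^{-11/10}$, so $\alpha=0$. Since $\hat W\prec1$, Lemma A.6 gives $e_{n,i}=H^{-1}\tilde q(Z_i)+o_p(1)$ uniformly in $i$.

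If $w\le n^{-3/5}$, use Lemma A.6 and replace $\hat W(V_i)$ by $\hat W(\pi_\delta V_i)$. The resulting array involves finitely many values of $\hat W$, and these converge jointly by Proposition A.1.

In either case, the law of large numbers gives joint convergence of the array's mean square and of its empirical inner products with $(1,\gamma(Z_i))$. By Lemma A.5, we may replace $\gamma(Z_i)$ by $g_i$. The empirical Gram matrix of $(1,g_i)$ converges to the nonsingular matrix $\operatorname{diag}(1,\Sigma)$. The least-squares formula then gives both limits, with $W\circ\pi_\delta$ in place of $W$.

Finally let $\delta\downarrow0$. The approximation error is controlled by (13) for the arrays, and by the mean-square continuity of $W$ for the limits. ∎

### A.7 Proofs of Theorems 3.1 and 3.2 and Corollary 3.1

Every subsequence has a further subsequence along which $n\tau$ converges in $[0,\infty]$ and $a_n/r_n$ converges in $[0,1]$. The limits in Theorem A.1 are almost surely finite. This proves Theorem 3.2 in both the secant and the tangent case.

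For Theorem 3.1, it suffices to show that the second limit is almost surely positive. If $\alpha=0$, then the condition $\liminf na_n>0$ fails, so (A4) holds and gives positivity. Now suppose that $\alpha>0$.

We first claim that $(x_0^\top V)^2$ is not almost surely affine in $V$ for some $x_0\in\operatorname{supp}\nu$. Suppose otherwise. Since $K$ is nonsingular, we can choose a basis $x^{(1)},\dots,x^{(d)}$ in $\operatorname{supp}\nu$. On the support of $V$, the square of each coordinate $x^{(j)\top}v$ equals an affine function. By reducing degrees, every polynomial agrees there with a combination of the $2^d$ square-free monomials in these coordinates. The support then has at most $2^d$ points, contrary to (A3).

Let $\omega$ be the residual of $(x_0^\top V)^2$ after projection onto the affine functions of $V$. Then $\omega$ is bounded and orthogonal to these functions. Also, $\mathbb E[\omega(x^\top V)^2]>0$ for all $x$ in a neighbourhood $O$ of $x_0$, and $\nu(O)>0$.

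The centred Gaussian vector $\int\omega\,(W\circ V)\,dP$ has total variance
$$k!\iint|x|^2\big(\mathbb E[\omega\,\chi_V^t(x,s)]\big)^2\,ds\,\nu(dx).$$
This variance is positive. Indeed, fix $x\in O$.

* If $t=\infty$, the inner expectation equals $-\frac12\varphi_1''(s)\,\mathbb E[\omega(x^\top V)^2]$, which is nonzero for almost every $s$.
* If $t<\infty$, it equals $-(1+t)^2(\varphi_t*\mu_x)((1+t)s)$, where $\mu_x=\mathbb E[\omega\,;\,x^\top V\in\cdot\,]$. The signed measure $\mu_x$ is nonzero, since its second moment is positive. The function $\varphi_t*\mu_x$ is the distribution function of $\mu_x$ convolved with a logistic law, or with a point mass when $t=0$. The Fourier transforms of these laws have no zeros. So the function is nonzero on a set of positive measure.

If the second limit in Theorem A.1 vanishes, then
$$\alpha\int\omega\,(W\circ V)\,dP=(1-\alpha)\int\omega\,\tilde q\,dP.$$
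A Gaussian vector with positive variance equals a given constant with probability zero. This proves Theorem 3.1.

For the corollary, $a_n\le1/n$ when $k\ge3$. When $k=2$, $na_n=(n^{-1/3}+n^{2/3}\tau)^{-3/2}$. If $\liminf n^{2/3}\tau>0$, apply Theorem 3.2. Otherwise $na_n\to\infty$ along a subsequence, and the lower bound applies along it. ∎

### A.8 Proofs for the Examples

**Proof of Proposition 3.1.** Fix all objects but the first, and fix the labels of the first. Then $x$ is affine in the feature vector $X_1$, and $m_\theta=c-l^\top X_1$, where $(c,l)$ is affine in $\theta$ with bounded coefficients. In both examples, $|m_\theta-1|\le C|l|$ on the support.

Take $s_0=1/2$. For small $|l|$, the indicator in (A1) is identically one. For $|l|$ bounded away from zero, we integrate a smooth compactly supported function over the half-space $\{l^\top X_1<c-s\}$. This integral is smooth in $(l,c,s)$, with bounded derivatives on compact sets. This proves (A1).

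For (A2), use $m_\theta/w$ as the coordinate along $l$ in the same integral. The conditional limit exists by continuity of the density. Dominated convergence over the other objects completes the proof. ∎

**Proof of Proposition 4.1.** Let $f_j$ and $F_j$ be the density and distribution function of $Z_1+\dots+Z_j$. Smoothness gives (A1) and (A2). By symmetry, $\theta^*=1$, $K=f_k(0)>0$ and $T=f_k'(0)=0$. Direct calculation gives
$$\gamma(z)=k\big(\tfrac12-F_{k-1}(z)\big),\qquad q(z)=k\big(f_{k-1}(z)-f_k(0)\big)V(z).$$
Near zero, $Z$ has positive density and $\gamma$ is strictly monotone. This proves (A3).

If $q$ were affine in $V$, evaluation at zero would show that the intercept vanishes. Then $f_{k-1}$ would be constant near zero. But $f_{k-1}$ has a nonnegative Fourier transform, so Fourier inversion gives $f_{k-1}(z)<f_{k-1}(0)$ for $z\ne0$. This proves (A4). ∎

**Proof of Theorem 4.1.** We construct bounded features. Dividing them by a constant, and dividing $\lambda$ by its square, then ensures $|x|\le1$ without changing any score.

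*The distribution.* Let $U$ have a smooth density supported in $[0,2]$, symmetric about $1$ and equal to $1$ there. Put
$$\mu=\mathbb E[U\mid U<1]\in(0,1),\qquad x_0=(1,1-\mu),\qquad c=(\mu/2+|x_0|^2)^{-1}.$$
Choose $a_0=(2,L)$ with $L$ so large that $a_0^\top(e_1-cx_0)<0$.

Let $\zeta\in\mathbb R^2$ be independent of $U$, with independent coordinates that have a smooth even density supported in $[-1,1]$. For small $\epsilon>0$, there are three kinds of item.

| Item | Probability | Features |
|---|---|---|
| relevant | $\epsilon$ | $\epsilon\zeta$ |
| hard irrelevant | $\eta(1-\epsilon)$ | $-(U,\,U-\mu_\epsilon)+\epsilon\zeta$ |
| easy irrelevant | $(1-\eta)(1-\epsilon)$ | $-a_0+\epsilon\zeta$ |

A relevant–hard pair occurs with probability $p=2\epsilon\eta(1-\epsilon)$. Write $\mathbb E_h$ for expectation given such a pair. Set
$$\mu_\epsilon=\mathbb E_h[U\mid x_1<1],\qquad\lambda=p\,\mathbb E_h[x_1;\,x_1<1].$$
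The first definition is not circular, because $x_1$ does not involve $\mu_\epsilon$. For small $\epsilon$ we have $\lambda>0$.

*The population quantities.* At $\theta=e_1$, relevant–easy pairs have $m_\theta<0$. The choices above therefore give $\mathbb E\psi^0_{e_1}=0$, so $\theta^*=e_1$. As $\epsilon\to0$, we have $\lambda/p\to\mu/2$ and $K/p\to x_0x_0^\top$. The Sherman–Morrison formula gives
$$pH^{-1}e_1\to\frac2\mu(e_1-cx_0).\tag{18}$$

Next, $\gamma(z)=2(\lambda e_1-\mathbb E[x1\{x_1<1\}\mid Z_1=z])$. For relevant items this tends uniformly to $-\eta\mu e_1$. For irrelevant items it is $O(\epsilon)$. Hence
$$\Sigma/\epsilon\to\eta^2\mu^2e_1e_1^\top.\tag{19}$$

*The assumptions.* Proposition 3.1 gives (A1) and (A2). The measure $\nu$ lies on the line $x_1=1$ and is not concentrated at one point, so $K$ is nonsingular.

For a relevant item with features $X$, we have $\gamma=2\lambda e_1-2\eta(1-\epsilon)h(X)$, where $h(X)=\mathbb E_h[x1\{x_1<1\}\mid X]$. The Jacobian of $h$ is triangular, because its first component depends only on the first coordinate of $X$. Its diagonal entries tend to $\frac12-1$ and $\frac12$. For small $\epsilon$, the support of $\gamma(Z)$ therefore has nonempty interior. This proves (A3).

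*The correlations.* The original VIF predicts $u_i$ by $g_i/\lambda$. By Lemma A.5 and the law of large numbers, its Pearson correlation with retraining converges to
$$\frac{a^\top\Sigma H^{-1}a}{(a^\top\Sigma a)^{1/2}\,(a^\top H^{-1}\Sigma H^{-1}a)^{1/2}}.$$
With probability $1-\eta$, the irrelevant test item is easy, and then $a=a_0+O(\epsilon)$. By (19) and the convergence of $pH^{-1}$, the displayed ratio tends uniformly over such pairs to a sign. By (18), that sign is
$$\operatorname{sign}\big((a_0^\top e_1)\,a_0^\top(e_1-cx_0)\big)=-1.$$
Fixing a sufficiently small $\epsilon$ proves the first claim.

For the second claim, Lemma A.5 shows that both $u_i$ and $\hat H_{\rm sec}^{-1}g_i$ equal $V_i+O_\prec(n^{-1/2})$. Since $a^\top V(Z)$ has positive variance, the correlation converges to $1$. ∎
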